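\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ft}{\mathsf{T}}
\newcommand{\OD}{O_{\Delta}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title[Rayleigh-Chebyshev iterations at non-isolated zeros]{Rayleigh quotient and Rayleigh-Chebyshev iterations of every order at non-isolated zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

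\begin{abstract}
Nguyen proved that at a nondegenerate zero of a constrained equation, the generalized Rayleigh quotient iteration (RQI) converges quadratically, that it converges cubically if a Chebyshev term vanishes, and that the Rayleigh-Chebyshev iteration converges cubically. We extend these three statements to manifolds of zeros and to Rayleigh-Chebyshev iterations of every order $p$, without regularizing or truncating the linear systems. Nondegeneracy is replaced by the condition that the Jacobian determinant vanishes to the least possible order. For every such equation, on a dense open set of zeros and for a generic retraction, the iteration has exact order $p$ from all but a fraction $O(\epsilon^{\nu})$ of the initial points in a ball of radius $\epsilon$. Under a definiteness condition, which covers nondegenerate zeros, no zero, retraction or nearby initial point has to be excluded. We also find the criterion for cubic convergence of the RQI: the Chebyshev term has to vanish only on a certain cone.
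\end{abstract}
\maketitle

\section{Introduction}
Eigenvalue, tensor eigenpair and constrained optimization problems all ask for a vector $X$ in a Euclidean space $\EE$ and a multiplier $\lambda$ such that
\[
\mathrm L(X,\lambda)=0,\qquad \mathrm C(X)=0 .
\]
Nguyen \cite{Nguyen} attaches a Rayleigh quotient iteration to any such system. A left inverse of $\mathrm L_\lambda$ determines a Rayleigh quotient $\lambda=\mathcal R(X)$ and projections $\Pi(X)=\Pi(X)^2$ of $\EE$. With $F(X)=\mathrm L(X,\mathcal R(X))$, the problem becomes
\begin{equation}\label{eq:problem}
F(X)=0,\quad X\in\cM,\qquad\text{where }\Pi(X)F(X)=F(X)\text{ on }\cM .
\end{equation}
The feasible set $\cM=\{\mathrm C=0\}$ is a manifold of dimension $n$ with tangent spaces $T_X$, and $\EE_X=\Imag\Pi(X)$ also has dimension $n$. Steps are taken with a \emph{retraction} \cite{Adler}, a map $\fr(X,\eta)=X+\eta+O(|\eta|^2)\in\cM$ defined for small $\eta\in T_X$. The Jacobian and the projected \emph{Chebyshev term} are
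\[
J(X)=\Pi(X)F'(X):T_X\to\EE_X,\qquad
G(X;\eta,\eta)=\Pi(X)\frac{d^2}{dt^2}\Big|_{t=0}F(\fr(X,t\eta)),
\]
where $G(X;\cdot,\cdot)$ is symmetric and bilinear.

The main theorem of \cite{Nguyen}, Theorem 4.1 there, concerns a zero $X_*$ at which $J(X_*)$ is invertible. The RQI, with increment $\eta=-J^{-1}F$, converges quadratically. It converges cubically if $G(X_*)=0$. The Rayleigh-Chebyshev iteration, with increment $\eta-\frac12J^{-1}G(X;\eta,\eta)$, converges cubically in any case.

Invertibility fails as soon as the zeros form a manifold of positive dimension. This happens for cost functions with a continuous symmetry, for redundant parametrizations, and for tensors with a continuum of eigenvectors. The non-isolated case is left open in \cite{Nguyen}.

The general methods known for this case change the linear system. Zeng \cite{Zeng} truncates the Jacobian to its rank on the solution set and obtains order two. Levenberg-Marquardt regularization gives order two under an error bound \cite{YF}, and Fan's multistep versions reach any order \cite{Fan}. For the unmodified Newton step, Rebjock and Boumal \cite{RB} show that the usual local convergence theorem fails at non-isolated minima. Griewank \cite{Griewank} and Izmailov, Kurennoy and Solodov \cite{IKS} prove linear convergence from starlike domains, at singular zeros of a different type from ours. Szyld and Xue \cite{SX} prove at least quadratic convergence at semisimple eigenvalues, where $\mathrm L$ is linear in $X$. We show that the unmodified iterations for \eqref{eq:problem} typically keep their full order.

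\subsection{Rayleigh-Chebyshev iterations of order $p$}
Suppose $J(X)$ is invertible at the current point $X$. For small $t$, the equation
\begin{equation}\label{eq:path}
\Pi(X)F(\fr(X,\eta(t)))=(1-t)F(X),\qquad \eta(0)=0,
\end{equation}
defines a curve in $T_X$ with Taylor series $\sum_{j\ge1}t^j\eta_j$. For $p\geq2$, set
\[
\cN_p(X)=\fr(X,\eta_1+\dots+\eta_{p-1}).
\]
This is the classical inverse series construction \cite{Nech}, applied to $\Pi(X)F(\fr(X,\cdot))$. Writing $[t^j]$ for a Taylor coefficient, we have
\[
J(X)\eta_1=-F(X),\qquad
J(X)\eta_j=-[t^j]\,\Pi(X)F\Big(\fr\Big(X,\sum_{i<j}t^i\eta_i\Big)\Big)\quad(j\ge2).
\]
Thus $\cN_2$ is the RQI and $\cN_3$ is the Rayleigh-Chebyshev iteration of \cite{Nguyen}. All $p-1$ linear systems have the same operator.

\subsection{Regular zeros: convergence of order $p$}
From now on, $S\subset\cM$ is an embedded submanifold of dimension $k<n$ on which $F$ vanishes, and $r=n-k$. Following \cite{Zeng}, call $X_*\in S$ \emph{semiregular} if $J(X_*)$ has rank $r$. Its kernel is then $K=T_{X_*}S$. Each $v\in T_{X_*}$ gives a linear map between spaces of dimension $k$,
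\[
B_v:K\to\EE_{X_*}/\Imag J(X_*),\qquad B_v\xi=G(X_*;v,\xi)\bmod\Imag J(X_*).
\]

\begin{definition}
A semiregular zero is \emph{regular} if $B_v$ is invertible for some $v$. It is \emph{definite} if $B_v$ is invertible for all $v\notin K$.
\end{definition}

Neither notion depends on the retraction, and a zero is regular exactly when $\det J$ vanishes there to order $k$ and no more (Lemma \ref{lem:regular}). For $k=0$, both say that $J(X_*)$ is invertible. Invertibility of $B_v$ is known as $2$-regularity in the direction $v$. The results of \cite{IKS} require it for some $v\in K$, whereas in our setting $B_v=0$ for all $v\in K$.

\begin{definition}\label{def:most}
An iteration $X_{i+1}=\fr(X_i,\eta(X_i))$ has \emph{exact order $p$ from most points near $X_*\in S$} if there are $C,\nu>0$ with the following property. For all small $\epsilon$, and all $X_0\in\cM$ within distance $\epsilon$ of $X_*$ outside a set of volume at most $C\epsilon^{n+\nu}$, every iterate is defined,
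\[
\sum_i|\eta(X_i)|\le\epsilon^{1/2},\qquad \dist(X_{i+1},S)\le\dist(X_i,S)^{p-1/2}\quad(i\ge0),
\]
and $X_i$ converges to a point $X_\infty\in S$ with
\begin{equation}\label{eq:rate}
-\log|X_i-X_\infty|=\sigma p^i+O((3/2)^i)\qquad\text{for some }\sigma=\sigma(X_0)>0 .
\end{equation}
\end{definition}

In particular, $\log|X_{i+1}-X_\infty|/\log|X_i-X_\infty|\to p$. The following claim is proved as Theorem \ref{thm:main}.

\begin{claim}\label{cl:1}
Let $S$ consist of regular zeros and let $p\ge2$. Near a definite zero, $\cN_p$ converges with order $p$ from every initial point, for every retraction. Near each zero in a dense open subset of $S$, it has exact order $p$ from most points, unless the Taylor coefficients of the retraction at that zero lie in a proper algebraic set.
\end{claim}

The equation is not assumed to be generic, so it may have symmetries. Section \ref{sec:sharp} shows that regularity cannot be dropped, and that exceptional retractions and initial points do occur. Section \ref{sec:app} shows how to turn semiregular zeros into regular ones.

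\subsection{Cubic convergence of the RQI}
At a regular zero with $k\ge1$, the Chebyshev term is never zero, so the criterion of \cite{Nguyen} cannot hold. It has to be replaced by the following condition at $X\in S$:
\begin{equation}\label{eq:C}
\text{if $B_v$ is invertible and }G(X;v,v)\in\Imag J(X),\text{ then }G(X;v,v)=0 .
\end{equation}
For $k=0$, this says $G(X)=0$. The next claim is proved as Theorem \ref{thm:cubic}.

\begin{claim}\label{cl:2}
Condition \eqref{eq:C} is necessary for the RQI to have exact order three from most points near a regular zero. If it holds along $S$, the RQI converges cubically near definite zeros. On a dense open set of regular zeros, the RQI has exact order three from most points for a generic retraction among those satisfying \eqref{eq:C}.
\end{claim}

The main theorem of \cite{Nguyen} is contained in the case $k=0$, $p\le3$ of the two claims.

\subsection{Geometric interpretation}
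At distance $\rho$ from $S$, in a normal direction $u$ with $B_u$ invertible, $J$ has $k$ singular values of size $\rho$. The corresponding components of $F$ are $O(\rho^2)$. The step is therefore $O(\rho)$, and it lands at distance $O(\rho^p)$ from $S$. However, the constants blow up as $u$ approaches the cone $\det B_u=0$, and the directions of successive iterates follow, approximately, a rational map that may return near this cone infinitely often.

Two facts let us control these returns. First, the rational map depends affinely on the Taylor coefficients of the \emph{inverse} retraction, in such a way that changing the retraction can compose it with any linear map. Second, after a generic linear map, an orbit segment of any prescribed length comes very close to the degenerate directions at most $r-1$ times. A volume estimate then shows that few initial points ever make a harmful return.

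\subsection{Notations and outline}
All data are real and $C^\infty$. Subscripts denote components or partial derivatives. As in \cite{Nguyen}, a semicolon separates the base point from the direction of a derivative. A constant is \emph{universal} if it depends only on $n$ and $p$, while $C$ may depend on the data. An iteration that lands on $S$ stays there by convention.

Section \ref{sec:step} computes the leading term of one step. Section \ref{sec:rational} states a convergence theorem for iterations with such a leading term, which is proved in the appendix. The main theorems are in Section \ref{sec:main} and the applications in Section \ref{sec:app}.

\section{Adapted coordinates and retractions}\label{sec:step}
\subsection{Definition and basic properties}
Near a semiregular zero, choose coordinates $X=(x,y)\in\R^k\times\R^r$ on $\cM$ with $S=\{y=0\}$, and write vectors as $z=(z_x,z_y)$. Hadamard's lemma, followed by an application of $\Pi(X)$, gives
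\[
F(X)=\sum_{j=1}^r y_je_j(X),\qquad e_j(X)\in\EE_X .
\]
On $S$ we have $e_j=J\partial_{y_j}$, so the $e_j$ are independent near our zero. Complete them to a smooth frame $f_1,\dots,f_k,e_1,\dots,e_r$ of $\EE_X$. In this frame, let the $f$-components and the $e$-components of the vectors $\Pi(X)e_j(X+z)$ be the columns of matrices $\alpha(X,z)$ and $\beta(X,z)$. Then $\alpha(X,0)=0$, $\beta(X,0)=I$, and
\begin{equation}\label{eq:frame}
\Pi(X)F(X+z)=\big(\alpha(X,z)(y+z_y),\ \beta(X,z)(y+z_y)\big).
\end{equation}
Differentiating at $z=0$ gives
\begin{equation}\label{eq:J}
J(X)z=\big(\alpha_z(X,0;z)y,\ z_y+\beta_z(X,0;z)y\big).
\end{equation}
For $u\in\R^r$, let $\Delta_x(u)$ be the determinant of the map $\xi\mapsto\alpha_z((x,0),0;\xi)u$ on $K=\R^k\times0$. It is a homogeneous polynomial of degree $k$ in $u$, equal to $1$ if $k=0$. None of these objects involves the retraction.

\begin{lemma}\label{lem:regular}
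At $X=(x,0)$, the $f$-components of $\frac12G(X;v,v)$ are $\alpha_z(X,0;v)v_y$, and
\begin{equation}\label{eq:B}
B_v\xi=\alpha_z(X,0;\xi)v_y,\qquad \det B_v=\Delta_x(v_y).
\end{equation}
Hence regularity and definiteness are open conditions on $S$, independent of $\fr$. At any point of $S$, $\det J$ vanishes to order at least $k$, with equality exactly at regular zeros.
\end{lemma}

\begin{proof}
Put $y=0$ and $X+z=\fr(X,tv)$ in \eqref{eq:frame}. The first component is $t^2\alpha_z(X,0;v)v_y+O(t^3)$. Polarization gives \eqref{eq:B}, since the $e_j$ span $\Imag J(X)$. The order of vanishing of $\det J$ is at least the corank of $J$, which exceeds $k$ at points of $S$ that are not semiregular. Near a semiregular point, \eqref{eq:J} gives $\det J=\Delta_x(y)+O(|y|^{k+1})$.
\end{proof}

For the rest of this section and in the next, $x$ ranges over an open set of regular zeros, so $\Delta_x\not\equiv0$. Write $y=\rho u$ with $\frac14\le|u|\le2$. We say a function of $(x,\rho,u)$ is $\OD(\rho^j)$ if the following holds locally in $x$. For
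\[
0<\rho\le C^{-1}|\Delta_x(u)|^{m_0},
\]
the function is defined, and it and its first derivatives in $(x,u)$ are bounded by $C\rho^j|\Delta_x(u)|^{-m_0}$. Here $m_0$ is universal. It is enlarged finitely many times in this section and is fixed afterwards.

\begin{definition}
An iteration $(x^+,y^+)=\fr(X,\eta(X))$ has \emph{leading term} $\Psi$ of degree $p$ if
\begin{equation}\label{eq:leading}
\eta=\OD(\rho),\qquad x^+=x+\OD(\rho),\qquad y^+=\rho^p\Psi_x(u)+\OD(\rho^{p+1}).
\end{equation}
A \emph{basic family} of degree $p$ is a family of maps $\Theta_x(u)=P_x(u)/\Delta_x(u)^m\in\R^N$ that includes $(-u_1)^p,\dots,(-u_r)^p$ among its components. Here $P_x$ is a homogeneous polynomial map of degree $p+mk$ with coefficients smooth in $x$, and $m,N$ have universal bounds.
\end{definition}

\subsection{The leading term of the Rayleigh-Chebyshev step}
\begin{proposition}\label{prop:lead}
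For each $p\ge2$ there is a basic family $\Theta$ of degree $p$, independent of the retraction, such that $\cN_p$ has leading term $\Psi_x=\Lambda(x)\Theta_x$. The $r\times N$ matrix $\Lambda(x)$ consists of the Taylor coefficients of degrees $2,\dots,p$ of
\begin{equation}\label{eq:phi}
\phi_x(z)=\beta(X,z)z_y-\big(\fr(X,\cdot)^{-1}(X+z)\big)_y,\qquad X=(x,0).
\end{equation}
The map from the $p$-jet of $\fr(X,\cdot)$ at $0$ to $\Lambda(x)$ is polynomial and surjective.
\end{proposition}

\begin{proof}
In \eqref{eq:path}, put $X=(x,\rho u)$, $\tau=\rho t$ and $X+z=\fr(X,\eta)$. By \eqref{eq:frame}, for $t\ne1$ the equation is equivalent to
\begin{equation}\label{eq:blowup}
\alpha(X,z)\beta(X,z)^{-1}u=0,\qquad z_y+\rho u-(\rho-\tau)\beta(X,z)^{-1}u=0 .
\end{equation}
This system does not involve $\fr$, and it remains smooth at $\rho=0$. It is solved by $z=0$ at $\tau=0$, where its Jacobian in $z$ is
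\[
z\mapsto\big(\alpha_z(X,0;z)u,\ z_y+\rho\beta_z(X,0;z)u\big).
\]
The determinant $D(x,\rho,u)$ of this map satisfies $D(x,0,u)=\Delta_x(u)$ and $\det J=\rho^kD$. For $0<\rho\le|\Delta_x(u)|/C$, we have $|D|\ge|\Delta_x(u)|/2$, so $J$ is invertible.

Let $z(\tau)=\sum_{j\ge1}\tau^jz_j(x,\rho,u)$ be the Taylor series of the solution of \eqref{eq:blowup}. By induction, each $z_j$ is a polynomial in $(\rho,u)$ with coefficients smooth in $X$, divided by a power of $D$. The same holds for the coefficients $\hat\eta_j$ of $\fr(X,\cdot)^{-1}(X+z(\tau))$, and $\eta_j=\rho^j\hat\eta_j$. For $j\le p$, it follows that
\[
\hat\eta_j=\OD(1),\qquad \hat\eta_j=\hat\eta_j|_{\rho=0}+\OD(\rho).
\]
This proves the first two estimates in \eqref{eq:leading}.

Let $\kappa(X,\eta)$ denote the $e$-components of $\Pi(X)F(\fr(X,\eta))$. By \eqref{eq:path}, $\kappa(X,\sum_j\tau^j\hat\eta_j)=(\rho-\tau)u$ as a series in $\tau$. Omitting the terms with $j\ge p$ leaves the coefficients below $\tau^p$ unchanged, and changes that of $\tau^p$ by $-\kappa_\eta(X,0)\hat\eta_p$. For $0\le\tau\le\rho\le C^{-1}|\Delta_x(u)|^{m_0}$, the truncated sum stays in a fixed ball on which $\kappa$ is smooth. Taylor's formula with integral remainder, evaluated at $\tau=\rho$, gives
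\[
\kappa(X,\eta_1+\dots+\eta_{p-1})=-\rho^p\kappa_\eta(X,0)\hat\eta_p+\OD(\rho^{p+1}).
\]
By \eqref{eq:frame}, the left side is $(I+\OD(\rho))y^+$. By \eqref{eq:J}, $\kappa_\eta(X,0)\hat\eta_p=(\hat\eta_p)_y+\OD(\rho)$. So \eqref{eq:leading} holds with $\Psi_x(u)=-(\hat\eta_p)_y|_{\rho=0}$.

Now set $\rho=0$. The second equation of \eqref{eq:blowup} reads $\beta(X,z(\tau))z_y(\tau)=-\tau u$, which has no term in $\tau^p$. Since $\phi_x(z)=O(|z|^2)$, we obtain, with multi-indices $\gamma$,
\[
\Psi_x(u)=[\tau^p]\,\phi_x(z(\tau))=\sum_{2\le|\gamma|\le p}\phi_{x,\gamma}\,\Theta_{x,\gamma}(u),\qquad
\Theta_{x,\gamma}(u):=[\tau^p]\,z(\tau)^\gamma .
\]
The solution of \eqref{eq:blowup} at $\rho=0$ is unchanged under $(u,\tau)\mapsto(su,\tau/s)$, so $\Theta_x$ is homogeneous of degree $p$. Its denominator is a power of $\Delta_x$. As $z_y(\tau)=-\tau u+O(\tau^2)$, the monomial $z_{y,j}^p$ contributes $(-u_j)^p$. Thus $\Theta$ is a basic family.

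Finally, inversion is a polynomial bijection on $p$-jets with identity linear part. The last assertion therefore follows from \eqref{eq:phi}.
\end{proof}

\subsection{The next term of the RQI step}
\begin{proposition}\label{prop:cubic}
1) Condition \eqref{eq:C} holds at $(x,0)$ if and only if the leading term $\Psi_x$ of degree two of $\cN_2$ is identically zero. In adapted coordinates, the germs of retractions satisfying \eqref{eq:C} at all zeros near $X_*$ form a nonempty affine space $\mathcal A(X_*)$.

2) Each point $X_*=(x_*,0)$ of a dense open set of zeros has a neighborhood carrying a basic family $\Theta$ of degree three, independent of the retraction, with the following property at each of its points. For $\fr\in\mathcal A(X_*)$, the iteration $\cN_2$ has a leading term $\Lambda(x)\Theta_x$ near $x_*$, with $\Lambda$ smooth. The matrix $\Lambda(x_*)$ is a polynomial function of the $3$-jet of $\fr$ at $(X_*,0)$, and takes all values on $\mathcal A(X_*)$.
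\end{proposition}

\begin{proof}
The RQI increment is $\eta=\rho z_1$, which does not depend on $\fr$. Expand
\[
z_1=v+\rho v'+\OD(\rho^2).
\]
The vectors $v$ and $v'$ are rational in $u$, with denominators $\Delta_x$ and $\Delta_x^2$. They are homogeneous of degrees one and two, because $\rho z_1$ depends only on $(x,\rho u)$. By \eqref{eq:blowup}, $v=v_x(u)$ is the unique solution of
\[
\alpha_z((x,0),0;v)u=0,\qquad v_y=-u .
\]
By Lemma \ref{lem:regular}, the vectors $v_x(u)$ with $\Delta_x(u)\neq0$ are exactly those satisfying the hypothesis of \eqref{eq:C}.

Let $q_X$ and $c_X$ be the quadratic and cubic Taylor terms of $\kappa(X,\cdot)$, written $q_x,c_x$ when $X=(x,0)$. Then $q_x$ consists of the $e$-components of $\frac12G$. It is also the quadratic part of $\phi_x$, so $\Psi_x(u)=q_x(v_x(u))$. This proves the equivalence in 1). Moreover, at $X=(x,0)$,
\[
q_x(\eta)=\beta_z(X,0;\eta)\eta_y+\tfrac12\big(\fr_{\eta\eta}(X,0;\eta,\eta)\big)_y .
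\]
This is affine in $\fr$ and can be made identically zero, which completes 1).

For 2), the scalar quadratic forms vanishing on all $v_x(u)$ form the kernel of the linear map $q\mapsto\Delta_x^2\,q(v_x(\cdot))$, which is smooth in $x$. Its rank is locally constant on a dense open set. There the kernel has a local smooth basis $q^1_x,\dots,q^l_x$. Under \eqref{eq:C}, we have $q_x=\sum_i\lambda_i(x)q_x^i$ with smooth $\lambda_i(x)\in\R^r$.

The constant and linear terms of $\kappa(X,\eta)$ cancel at the RQI increment, and $q_x(v)=0$. Therefore
\[
y^+=\rho^3\Big(2\sum_i\lambda_i(x)q_x^i(v,v')+c_x(v)+\sum_ju_j(\partial_{y_j}q_X)|_{y=0}(v)\Big)+\OD(\rho^4).
\]
Since $u=-v_y$, the last two terms in the bracket form a cubic polynomial in $v$. Take as components of $\Theta_x$ the functions $2q_x^i(v,v')$ and all cubic monomials in $v$. Their coefficients are polynomial in the $3$-jet of $\fr$.

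Adding $(0,\sum_i\lambda_i'q^i_x(\eta))$ to $\fr$, with constant vectors $\lambda_i'$, preserves \eqref{eq:C} and shifts the $\lambda_i$ arbitrarily. Adding $(0,c(\eta))$ with $c$ cubic then shifts the remaining coefficients arbitrarily and leaves the $\lambda_i$ unchanged.
\end{proof}

\section{Iterations with a rational leading term}\label{sec:rational}
This section uses only the expansion \eqref{eq:leading}. The proofs are in Appendix \ref{app}.

\begin{theorem}\label{thm:abstract}
Let $\Theta$ be a basic family of degree $p\ge2$ on a nonempty open set $U\subset\R^k$. There are a nonempty open set $U_1\subset U$ and nonzero real polynomials $R_x$ on $\R^{r\times N}$, continuous in $x\in U_1$, with the following property. Suppose an iteration has leading term $\Lambda(x)\Theta_x$ near $x_*\in U_1$, with $\Lambda$ smooth and $R_{x_*}(\Lambda(x_*))\ne0$. Then it has exact order $p$ from most points near $(x_*,0)$, with a universal exponent $\nu$.
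\end{theorem}

For $\Psi_x=\Lambda(x)\Theta_x$, the degenerate directions are the zeros of
\begin{equation}\label{eq:h}
h_x(u)=\Delta_x(u)^{r(m+1)+1}\det\Psi_x'(u).
\end{equation}
This is a homogeneous polynomial in $u$, divisible by $\Delta_x$. Where $u\ne0$ and $h_x(u)\ne0$, Euler's identity $\Psi_x'(u)u=p\Psi_x(u)$ shows that $\Psi_x(u)\ne0$.

Bounding the volume of preimages by limiting how often an orbit meets the critical set is an idea from holomorphic dynamics, see \cite{DS}. Here we must also allow for poles, indeterminacy points, the drift of $x$ and the remainder in \eqref{eq:leading}. The first lemma combines general position \cite{Kleiman} with the standard degeneration of the diagonal of $\PP^d\times\PP^d$ into products of linear spaces.

\begin{lemma}\label{lem:chain}
Let $Z\subset V\subset\PP^d(\C)\times\PP^d(\C)$ be closed algebraic sets with $\dim V\le d$ and $\dim Z\le d-1$, and let $M\ge1$. There is $g\in GL_{d+1}(\C)$ such that every sequence of at most $M$ points $(u_i,w_i)\in V$ with $u_{i+1}=gw_i$ has at most $d$ terms in $Z$.
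\end{lemma}

\begin{lemma}\label{lem:sparse}
Given $\Theta$, $U$ and $M$, there are a nonempty open $U_1\subset U$ and nonzero real polynomials $R_x$, continuous in $x\in U_1$, such that $R_{x_*}(\Lambda(x_*))\neq0$ implies $h_{x_*}\not\equiv0$ and the existence of $\delta>0$ with the following property. Every sequence of at most $M$ pairs $(x_i,u_i)$ with
\[
|x_i-x_*|<\delta,\quad |u_i|=1,\quad h_{x_i}(u_i)\ne0,\quad
\Big|u_{i+1}-\frac{\Psi_{x_i}(u_i)}{|\Psi_{x_i}(u_i)|}\Big|<\delta
\]
has at most $r-1$ terms with $|h_{x_i}(u_i)|<\delta$.
\end{lemma}

For the last lemma, take $x_*=0$, a small $\delta_0>0$ and a large integer $\ell_*$. The \emph{depth} of $X=(x,y)$, $y\neq0$, is $s(X)=-\log|y|$. Its \emph{level} $\ell(X)$ is the least integer $\ell\ge\ell_*$ with $|h_x(y/|y|)|\ge e^{-\ell}$, or $\infty$ if there is none. We use the measure $d\mu=|y|^{-r}dx\,dy$, which is invariant under scaling of $y$.

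\begin{lemma}\label{lem:step}
There are universal constants $a_0,a_1\ge1$ and $a\ge4a_0$ such that the following holds if $\ell_*$ is large enough. For finite $\ell\ge\ell_*$, the step $X\mapsto X^+$ is defined on
\[
\Omega_\ell=\{X:\ |x|\le\delta_0,\ \ell(X)=\ell,\ s(X)\ge a\ell\}.
\]
On this set,
\begin{gather}
\max\Big\{|\eta(X)|,\ |X^+-X|,\ \Big|\frac{y^+}{|y^+|}-\frac{\Psi_x(y)}{|\Psi_x(y)|}\Big|\Big\}\le e^{a_0\ell}|y|,\label{eq:size}\\
|s(X^+)-p\,s(X)|\le a_0\ell.\label{eq:depth}
\end{gather}
For every Borel set $W$,
\begin{equation}\label{eq:volume}
\mu\{X\in\Omega_\ell:\ X^+\in W\}\le e^{a_1\ell}\mu(W).
\end{equation}
\end{lemma}

\section{Constrained equations with non-isolated zeros}\label{sec:main}
We return to \eqref{eq:problem}. Let $Q:\EE\to\EE$ be a polynomial map with terms of degrees $2,\dots,p$, and let $\Pi_T(X)$ be the orthogonal projection onto $T_X$. Any retraction $\fr$ gives another one,
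\[
\fr_Q(X,\eta)=\fr\big(X,\eta+\Pi_T(X)Q(\eta)\big).
\]

\begin{theorem}[Local convergence]\label{thm:main}
Let $S$ consist of regular zeros of $F$, and let $p\ge2$.

1) Let $X_*\in S$ be definite. For every retraction and every $X_0$ close enough to $X_*$, the iterates of $\cN_p$ are defined and converge to a point $X_\infty\in S$, with
\[
|X_{i+1}-X_\infty|\le C|X_i-X_\infty|^p .
\]

2) There is a dense open set $S_p\subset S$, independent of the retraction, such that for each $X_*\in S_p$ the following holds. If the $p$-jet of $\fr(X_*,\cdot)$ at $0$ lies outside a certain proper algebraic set, then $\cN_p$ has exact order $p$ from most points near $X_*$.

3) Let $\fr$ be any retraction defined along $S$. For Lebesgue almost every $Q$, the iteration $\cN_p$ with retraction $\fr_Q$ has exact order $p$ from most points near every zero in a dense open subset of $S$.
\end{theorem}

In 3), $Q$ can be arbitrarily small. It is chosen once, with no knowledge of $S$ or its dimension.

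\begin{proof}
1) For $x$ near $x_*$, $|\Delta_x|$ is bounded below on the unit sphere. Proposition \ref{prop:lead} then gives $|X^+-X|\le C|y|$ and $|y^+|\le C|y|^p$ in a neighborhood of $X_*$. If $X_0$ is close enough, $|y_i|$ at least halves at each step, and the iterates stay in this neighborhood. They converge to some $X_\infty\in S$, with $|y_i|\le|X_i-X_\infty|\le2C|y_i|$. The estimate follows.

2) Take a countable base of $S$ consisting of domains $U$ of adapted coordinates. On each, apply Theorem \ref{thm:abstract} to the family in Proposition \ref{prop:lead}. The union $S_p$ of the resulting sets $U_1$ is open and dense. For $x_*\in U_1$, the matrix $\Lambda(x_*)$ is a surjective polynomial function of the $p$-jet. Hence $R_{x_*}(\Lambda(x_*))$ is a nonzero polynomial in that jet.

3) Choose a point $x_1$ in each $U_1$. The $p$-jet of $\fr_Q$ at this zero is a surjective polynomial function of $Q$. So for almost every $Q$, we have $R_{x_1}(\Lambda(x_1))\ne0$ at all of these countably many points. By continuity, the inequality persists on a neighborhood of each. The union of these neighborhoods is dense.
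\end{proof}

\begin{theorem}[Cubic convergence of the RQI]\label{thm:cubic}
Let $S$ consist of regular zeros of $F$.

1) If \eqref{eq:C} fails at $X_*\in S$, then the set of $X$ for which $\cN_2(X)$ is defined and $\dist(\cN_2(X),S)\le\dist(X,S)^{5/2}$ has density zero at $X_*$.

2) If $X_*$ is definite and \eqref{eq:C} holds at all zeros near $X_*$, then $\cN_2$ satisfies the conclusion of Theorem \ref{thm:main}, 1) with exponent three.

3) For $X_*$ in a dense open subset of $S$, consider the nonempty affine space of $3$-jets at $(X_*,0)$ of retractions satisfying \eqref{eq:C} near $X_*$. For every such retraction with $3$-jet outside a proper algebraic subset of this space, $\cN_2$ has exact order three from most points near $X_*$.
\end{theorem}

\begin{proof}
1) By Proposition \ref{prop:cubic}, the unit vectors $u$ with $\Delta_{x_*}(u)\ne0$ and $\Psi_{x_*}(u)\ne0$ form an open set of full measure. Fix a compact subset of it. For $X$ near $X_*$ with $y/|y|$ in that subset, \eqref{eq:leading} shows that $X^+$ is near $X_*$ and $|y^+|\ge|y|^2/C$. As $|y|$ is comparable to the distance to $S$, the inequality in 1) fails for these $X$. The compact subset can have measure arbitrarily close to full.

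2) Here $\Psi_x\equiv0$ near $x_*$, so \eqref{eq:leading} gives $|y^+|\le C|y|^3$. The proof of Theorem \ref{thm:main}, 1) applies.

3) Argue as in Theorem \ref{thm:main}, 2), with Proposition \ref{prop:cubic} in place of Proposition \ref{prop:lead}.
\end{proof}

\subsection{Necessity of the restrictions}\label{sec:sharp}
In these examples, $\cM=\EE$, $\Pi=I$, $p=2$ and $S=\{y=0\}$.

\emph{a) Regularity.} For $F(x,y)=(e^xy^2,y)$, all zeros are semiregular, but $\det J=e^xy^2$. The RQI increment is $(1,-y)$ at every point outside $S$. It is never small, whatever the retraction.

\emph{b) Exceptional initial points.} For $F(x,y_1,y_2)=(xy_1+y_2^2,y_1,y_2)$, we have $\det J=y_1$, so all zeros are regular. The increment is
\[
\eta=(y_2^2/y_1,\,-y_1,\,-y_2).
\]
It is longer than $1$ on $\{0<|y_1|<y_2^2\}$, which meets an $\epsilon$-ball about any zero in volume comparable to $\epsilon^{n+1}$. So the exceptional set in Definition \ref{def:most} cannot be a null set, and here $\nu\le1$ for every retraction.

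\emph{c) Exceptional retractions.} For the same $F$, take $\fr(X,\eta)=X+\eta+(0,\eta_{y_1}^2,\eta_x^2)$. Then $y_1^+=y_1^2$ and $y_2^+/y_1^+=(y_2/y_1)^4$. After $i\geq1$ steps, the last coordinate equals $y_1^{2^i}(y_2/y_1)^{4^i}$. It tends to infinity whenever $|y_2|>|y_1|>0$, that is, from half of every ball centered on $S$.

\section{Applications}\label{sec:app}
\subsection{Constrained optimization}
Let $\Pi=\Pi_T$ and let $F=\grad f$ be the projected gradient of a cost function, so that $J=\Hess f$. Semiregularity is then the Morse-Bott condition, and $\Imag J$ is the normal space of $S$ in $\cM$.

By \eqref{eq:B}, $B_v\xi$ is the component tangent to $S$ of the derivative, in the direction $\xi$, of a normal field extending $Jv$. Up to sign, $B_v$ is therefore the shape operator of $S$ in the normal direction $Jv$. Thus \emph{a Morse-Bott critical point is regular exactly when some shape operator of $S$ is invertible there}. This depends only on $S$, and it applies to saddle points as well as minima.

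For example, a Morse-Bott critical hypersurface with nonzero principal curvatures is definite. In a Euclidean space, every compact Morse-Bott critical manifold has regular points: at a point farthest from the origin, the shape operator in the radial direction is invertible.

\subsection{Tensor eigenpairs}
Let $\cM$ be the unit sphere and $\mathrm L(X,\lambda)=\nabla f(X)-\lambda X$. For a homogeneous polynomial $f$, this is the eigenpair problem of a real symmetric tensor. The freedom to choose a left inverse in \cite{Nguyen} removes any condition on the shape of $S$. For $w\in\EE$, the row vector $-(X+\Pi_T(X)w)^\ft$ is a left inverse of $\mathrm L_\lambda=-X$. It gives
\[
\Pi=I-X(X+\Pi_Tw)^\ft,\qquad \mathcal R(X)=X^\ft\nabla f(X)+w^\ft\grad f(X),
\]
and $w=0$ is the usual choice.

\begin{proposition}
Let $S$ be any Morse-Bott critical manifold of $f$ on the sphere, with $k<n$. For almost every $w$, the regular zeros form a dense open subset of $S$.
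\end{proposition}

\begin{proof}
We have $\Pi_T\Pi=\Pi_T$, and $\Pi_T$ maps $\Imag\Pi$ isomorphically onto $T_X$. Under this identification,
\[
J=\Hess f-(w^\ft\grad f)I .
\]
Fix $X_*\in S$ and a nonzero normal vector $u$. Let $H$ be the invertible restriction of $\Hess f(X_*)$ to the normal space. Along a curve through $X_*$ with velocity $u$, the diagonal blocks of $J$ are $t(B-(w^\ft Hu)I)+O(t^2)$ and $H+O(t)$, where the $k\times k$ matrix $B$ does not depend on $w$. The other blocks are $O(t)$. So
\[
\det J=t^k\det H\,\det\big(B-(w^\ft Hu)I\big)+O(t^{k+1}).
\]
By Lemma \ref{lem:regular}, $X_*$ is regular for $w$ outside at most $k$ affine hyperplanes. Apply this to a countable dense subset of $S$.
\end{proof}

To illustrate \eqref{eq:C}, take $w=0$ and $f=|X'|^4+|X''|^4$, where $X=(X',X'')$ and both blocks have size at least two. Write $|X'|=\cos\theta$ with $\theta=\pi/4+y$, so that $f=\frac34-\frac14\cos4y$. The Hessian has the eigenvalue $4\cos4y$ in the direction of $\theta$, and the eigenvalues $-\tan\theta\sin4y$ and $\cot\theta\sin4y$ in the other directions. Hence the hypersurface $y=0$ consists of definite zeros, and $G\ne0$ on it. Nevertheless, with the rescaling retraction the RQI is cubic:
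\[
y^+=y-\arctan(\tfrac14\tan4y)=-5y^3+O(y^5).
\]

\subsection{Arbitrary semiregular zeros}
In general, regularity can be obtained by recombining the equations. After this step, Theorems \ref{thm:main} and \ref{thm:cubic} need no hypothesis on the original equation beyond the semiregularity used in \cite{Zeng}.

\begin{proposition}
Let $S$ consist of semiregular zeros of $F$. For almost every affine map $A$ from $\EE$ to the linear operators on $\EE$, a dense open subset of $S$ consists of regular zeros of $F_A(X)=\Pi(X)A(X)F(X)$.
\end{proposition}

\begin{proof}
Fix $X_*\in S$. The Taylor term of degree $k$ at $X_*$ of the Jacobian determinant of $F_A$ is polynomial in $A$. By Lemma \ref{lem:regular}, it suffices to find one $A$ for which $X_*$ is regular, and then to use a countable dense subset of $S$.

Take $A(X)=I+A_1(X-X_*)$ with $A_1$ linear, and fix $v\notin K$. Then $J(X_*)$ is unchanged, and $B_v\xi$ changes by the class of $\Pi(X_*)A_1(\xi)J(X_*)v$. As $J(X_*)v\ne0$, this can be any linear function of $\xi$, so $B_v$ can be made invertible.
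\end{proof}

\section{Concluding remarks}
The RQI and its Chebyshev corrections of all orders remain fast at regular manifolds of zeros, although their linear systems become singular in the limit. Unlike the modified methods of \cite{Fan,Zeng}, they may fail from a small set of nearby points.

At zeros that are not definite, our results do not decide whether a particular retraction, such as rescaling, is exceptional. They also do not assert that $|X_{i+1}-X_\infty|/|X_i-X_\infty|^p$ is bounded there. We do not know whether $S_p$ can always be taken to be all of $S$. The analysis assumes exact arithmetic.

\appendix
\section{Proofs for Section \ref{sec:rational}}\label{app}
\subsection{Proof of Lemma \ref{lem:chain}}
Given two bases $(b_0,\dots,b_d)$ and $(c_0,\dots,c_d)$ of $\C^{d+1}$, define the projective subspaces
\[
E_j=\PP\langle b_0,\dots,b_j\rangle,\qquad E'_j=\{w:\ c_0^\ft w=\dots=c_{j-1}^\ft w=0\},
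\]
of dimensions $j$ and $d-j$. In a homogeneous space of a connected algebraic group, a general translate of one subvariety misses another if their dimensions add up to less than that of the space \cite{Kleiman}. Apply this to $GL_{d+1}\times GL_{d+1}$ acting on $\PP^d\times\PP^d$. We can then choose the bases so that
\[
V\cap(E_j\times E'_{j+1})=\emptyset\quad(j<d),\qquad Z\cap(E_j\times E'_j)=\emptyset\quad(j\le d).
\]
Put $\iota(u)=\min\{j:u\in E_j\}$ and $\iota'(w)=\min\{j:c_j^\ft w\ne0\}$. Then $\iota'(w)\le\iota(u)$ on $V$, with strict inequality on $Z$.

For $t\ne0$, let $g_t=\sum_jt^jb_jc_j^\ft$. Suppose that $w_t\to w$ and $g_tw_t\to u$ in $\PP^d$ along a sequence $t\to0$. For $j>\iota'(w)$, the ratio of the coefficients of $b_j$ and $b_{\iota'(w)}$ in $g_tw_t$ tends to zero. Hence $\iota(u)\le\iota'(w)$.

If the conclusion failed for every $g_t$, then by compactness we could pass to a limit of offending sequences of the same length, with terms in $Z$ at the same positions. The limit would satisfy
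\[
d\ge\iota(u_1)\ge\iota'(w_1)\ge\iota(u_2)\ge\iota'(w_2)\ge\dots\ge0
\]
with at least $d+1$ strict inequalities. This is impossible. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}
Identify polynomials with their coefficients. Choose a nonempty open $U_0\subset U$ for which the complex Zariski closure $\mathcal Y$ of $\{(\Delta_x,P_x):x\in U_0\}$ is minimal. Then $\mathcal Y$ is irreducible. Indeed, suppose $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$ with both sets closed and $\mathcal Y_1\ne\mathcal Y$. The points of $U_0$ not mapped to $\mathcal Y_1$ form a nonempty open set mapped to $\mathcal Y_2$, so $\mathcal Y_2=\mathcal Y$ by minimality.

Let $\mathcal B=\mathcal Y\times\C^{r\times N}$ and $d=r-1$. For $b=(\Delta,P,\Lambda)\in\mathcal B$, put $\Psi_b=\Lambda P/\Delta^m$ and define $h_b$ by \eqref{eq:h}. It is polynomial in $(b,u)$. It is not identically zero, since $\Lambda$ can select the components $(-u_j)^p$. Let $\mathcal V$ be the Zariski closure of
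\[
\{(b,[u],[\Psi_b(u)]):\ h_b(u)\ne0\}\subset\mathcal B\times\PP^d\times\PP^d ,
\]
and let $\mathcal Z=\mathcal V\cap\{h_b(u)=0\}$. The set $\mathcal V$ is irreducible of dimension $\dim\mathcal B+d$, and $\mathcal Z$ is a proper closed subset. So for general $b$, we have $h_b\not\equiv0$, and the fibers satisfy $\dim V_b\le d$ and $\dim Z_b\le d-1$.

Call $b$ \emph{bad} if $h_b\equiv0$, or if there is a sequence of at most $M$ points $(u_i,w_i)\in V_b$ with $u_{i+1}=w_i$ and more than $d$ terms in $Z_b$. There are finitely many choices of length and positions, and projection along projective factors preserves closed sets. Hence the bad parameters form a Zariski closed set.

Not every parameter is bad. For $g\in GL_r(\C)$, write $gb=(\Delta,P,g\Lambda)$. Then $\Psi_{gb}=g\Psi_b$ and $h_{gb}=(\det g)h_b$. The map $(b,u,w)\mapsto(gb,u,gw)$ therefore preserves $\mathcal V$ and $\mathcal Z$. Applying Lemma \ref{lem:chain} to $Z_b\subset V_b$ for a general $b$ gives a $g$ such that $gb$ is not bad.

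Choose a polynomial $R$ that vanishes on the bad set but not on all of $\mathcal B$. For real $\Lambda$, put $R_x(\Lambda)=|R(\Delta_x,P_x,\Lambda)|^2$. The set $U_1=\{x\in U_0:R_x\not\equiv0\}$ is open, and it is nonempty by the definition of $\mathcal Y$.

If $x_*\in U_1$ and $R_{x_*}(\Lambda(x_*))\ne0$, then $b_*=(\Delta_{x_*},P_{x_*},\Lambda(x_*))$ is not bad. Suppose no $\delta$ has the stated property. Take offending sequences with $\delta\to0$, of the same length and with the small values of $h$ at the same positions. Each term gives a point of $\mathcal V$. Since $\mathcal V$ is closed and $\PP^d$ is compact, a subsequence converges to a sequence in $V_{b_*}$ with $u_{i+1}=w_i$ and more than $d$ terms in $Z_{b_*}$. This is a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:step}}
In this proof, the constants in $O(\ell)$ are universal and do not depend on $a$ once $a$ is large. The finitely many constants that depend on the data are absorbed by taking them to be at most $e^{\ell_*}$.

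Let $X\in\Omega_\ell$, $j=\lfloor s(X)\rfloor$ and $u=e^jy$, so that $e^{-1}<|u|\le1$. By homogeneity, $|h_x(u)|\ge e^{-O(\ell)}$. Since $h$ is Lipschitz, such a bound holds on a ball of radius $e^{-O(\ell)}$ about $(x,u)$. By \eqref{eq:h}, both $|\Delta|$ and $|\det\Psi'|$ are at least $e^{-O(\ell)}$ on this ball. Consequently, the map
\[
T(x,u)=(x,\Psi_x(u)),
\]
its first two derivatives, and $(T')^{-1}$ are bounded there by $e^{O(\ell)}$. Euler's identity gives $|\Psi_x(u)|\ge e^{-O(\ell)}$.

Let $T_j(x,u)=(x^+,e^{pj}y^+)$ be the rescaled step from $(x,e^{-j}u)$. Since $j\ge a\ell-1$, for large $a$ the expansion \eqref{eq:leading} applies on the ball with $\rho=e^{-j}$. It gives
\[
|\eta|+\|T_j-T\|_{C^1}\le e^{-j+O(\ell)} .
\]
With the two bounds on $|\Psi_x(u)|$, this proves \eqref{eq:size} and \eqref{eq:depth}.

Shrink the radius of the ball to $e^{-a_2\ell}$, with $a_2$ large and universal, and enlarge $a$ so that also $a\ge4a_0$. If $T'_0$ is the value of $T'$ at the center, we can arrange that $\|(T_0')^{-1}T_j'-I\|\le\frac12$ throughout the ball. Then $T_j$ is injective on the ball, and $|\det T_j'|\ge e^{-O(\ell)}$. In the rescaled coordinates, the density of $\mu$ is at most $4^r$ on the ball and at least $e^{-O(\ell)}$ on its image.

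A maximal separated set shows that the rescaled set $\Omega_\ell\cap\{j\le s<j+1\}$ is covered by $e^{O(\ell)}$ such balls. The change of variables formula and \eqref{eq:depth} give
\[
\mu\{X\in\Omega_\ell:\ j\le s(X)<j+1,\ X^+\in W\}
\le e^{O(\ell)}\mu\big(W\cap\{|s-pj|\le a_0\ell+p\}\big).
\]
Each point lies in $O(\ell)$ of the strips on the right. Summing over $j$ proves \eqref{eq:volume}. \qed

\subsection{Proof of Theorem \ref{thm:abstract}}
We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. For a polynomial $h$, a convex body $\mathcal K\subset\R^r$ and a subset $E\subset\mathcal K$ of positive measure, it states that
\[
\sup_{\mathcal K}|h|\le\big(4r|\mathcal K|/|E|\big)^{\deg h}\sup_E|h| .
\]
Apply it to the unit ball and the cone over a subset of the sphere. It gives a universal $c\in(0,1]$ such that, if $h_x\not\equiv0$ for $|x|\le\delta_0$, then for these $x$
\begin{equation}\label{eq:sublevel}
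\operatorname{meas}\{u:\ |u|=1,\ |h_x(u)|<t\}\le Ct^c .
\end{equation}

\emph{Choice of constants.} Define universal constants $\Gamma$ and $\nu$, and a universal integer $M$, by
\[
c\Gamma=a_1+n(a_0+1)+p+2,\qquad \nu=\frac1{a\Gamma(1+\Gamma)^n},\qquad (1+\Gamma)^{n/M}\le\frac65 .
\]
Take $U_1$ and $R_x$ from Lemma \ref{lem:sparse} for this $M$. Given an iteration as in the theorem, put $x_*=0$ and take $\delta$ from that lemma. Fix a small $\delta_0<\delta$ for which \eqref{eq:sublevel} holds. Then fix $\ell_*$ large enough for Lemma \ref{lem:step}, with $e^{-\ell_*}<\delta$. Finally, let $\epsilon$ be small.

Consider $X_0$ with $|x_0|\le\epsilon$ and $0<|y_0|\le\epsilon$. Write $s_i$ and $\ell_i$ for the depth and level of $X_i$, and set
\[
j=\lfloor s_0\rfloor,\qquad b_i=\nu j+\ell_0+\dots+\ell_{i-1}.
\]
We may assume $\ell_*\le\nu j/4$. Say the orbit \emph{stops} at the first $i$ with $\ell_i>\Gamma b_i$.

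\emph{The orbit before it stops.} We claim that if the orbit has not stopped at any time up to and including $i$, then
\begin{equation}\label{eq:induction}
a\ell_i\le j(3/2)^i\qquad\text{and}\qquad X_i\in\Omega_{\ell_i}.
\end{equation}
Assume this for all $t<i$. Then $a_0\ell_t\le s_t/4$, so Lemma \ref{lem:step} gives
\begin{equation}\label{eq:growth}
s_{t+1}\ge(p-\tfrac14)s_t\ge\tfrac74s_t ,
\end{equation}
and the quantities in \eqref{eq:size} at time $t$ are at most $e^{-3s_t/4}$. These bounds sum to at most $2\epsilon^{3/4}$. Hence $|x_t|\le\delta_0$ for $t\le i$, and Lemma \ref{lem:sparse} applies to every block of at most $M$ consecutive indices below $i$. So at most $n(i/M+1)$ indices $t<i$ have $\ell_t>\ell_*$.

At those indices, $b_{t+1}\le(1+\Gamma)b_t$. At the others, $b_{t+1}=b_t+\ell_*\le\frac54b_t$. Therefore
\[
a\ell_i\le a\Gamma b_i\le a\Gamma\nu j\,(5/4)^i(1+\Gamma)^{n(i/M+1)}\le j(3/2)^i .
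\]
By \eqref{eq:growth}, $s_i\ge j(7/4)^i\ge a\ell_i$. This proves \eqref{eq:induction}.

\emph{Orbits that never stop.} Such an orbit is defined for all $i$, its increments have total length $O(\epsilon^{3/4})$, and it converges to some $X_\infty\in S$. By \eqref{eq:growth}, $|y_{i+1}|\le|y_i|^{p-1/4}$. For small $\epsilon$, this gives the inequality for distances in Definition \ref{def:most}.

By \eqref{eq:depth} and \eqref{eq:induction}, $|s_{i+1}-ps_i|\le j(3/2)^i$. Since $p\ge2$, the sequence $s_i/p^i$ has a limit $\sigma$, and $s_i=\sigma p^i+O((3/2)^i)$. We have $\sigma>0$ because $s_i\ge j(7/4)^i$. Finally,
\[
e^{-s_i}\le|X_i-X_\infty|\le\sum_{t\ge i}e^{a_0\ell_t-s_t}\le e^{a_0\ell_i-s_i}+2e^{-3s_{i+1}/4}\le3e^{a_0\ell_i-s_i},
\]
which gives \eqref{eq:rate}.

\emph{Orbits that stop.} Fix $j$, the stopping time $i\ge0$ and the levels $\ell_0,\dots,\ell_{i-1}$. Let $\Sigma\ge i$ be the sum of these levels. By \eqref{eq:size} and \eqref{eq:depth},
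\[
|x_i|\le\epsilon\Big(1+\sum_{t<i}e^{a_0\ell_t}\Big)\le\epsilon e^{(a_0+1)\Sigma},\qquad
0\le s_i\le(p+1)^i(j+1)\le e^{p\Sigma}(j+1).
\]
Also $|x_i|\le\delta_0$, and stopping implies $|h_{x_i}(y_i/|y_i|)|<e^{1-\Gamma(\nu j+\Sigma)}$. Let $W$ be the set defined by these four conditions on $X_i$. In the variables $x$, $s$ and $y/|y|$, the measure $\mu$ is a product measure. So \eqref{eq:sublevel} gives
\[
\mu(W)\le C\epsilon^k(j+1)\exp\big((k(a_0+1)+p)\Sigma-c\Gamma(\nu j+\Sigma)\big).
\]
Apply \eqref{eq:volume} $i$ times. By the choice of $\Gamma$, the initial points with these data have $\mu$-measure at most
\[
e^{a_1\Sigma}\mu(W)\le C\epsilon^k(j+1)e^{-2\nu j}e^{-2\Sigma}.
\]
The sum of $e^{-2\Sigma}$ over all $i$ and all sequences of levels is at most $\sum_{i\ge0}\big(\sum_{\ell\ge1}e^{-2\ell}\big)^i<\infty$. On $\{s\ge j\}$, Lebesgue measure is at most $e^{-rj}\mu$. Hence the initial points whose orbits stop have volume at most
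\[
C\epsilon^k\sum_{j\ge\log(1/\epsilon)-1}(j+1)e^{-(r+2\nu)j}=O(\epsilon^{n+\nu}).
\]
The set $S$ has volume zero, and distances and volumes in the chart are comparable to those on $\cM$. This completes the proof. \qed

\end{document}
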